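# Single-Altitude Steady-State Coverage at Order-Optimal Separation for Unicycle Robots with Well-Spread Constant Speeds

Claude

*Autonomous unpublished manuscript*

**Abstract**—In Voronoi coverage with fixed-wing Unmanned Aerial Vehicles (UAVs), the vehicles end up circling their Voronoi centroids at a common angular velocity. Different speeds give circles of different radii, which cross many times in a large fleet. Collisions are usually ruled out by assuming different heights. We prove that one height suffices for the steady state if the speeds are well spread. This holds with high probability for independent samples from a bounded density that is bounded below on some interval.

Given any $n$ sites in a convex polygon, with mutual distances at least of order $n^{-1/2}$, we assign each robot a site, a nearby center and a phase. The robots then stay $cn^{-1/2}$ apart forever, with no change of speed and no further control updates. This order is optimal even for hovering robots. Taking $c$ small brings the coverage cost of the centers arbitrarily close, in ratio, to the global optimum. For random speeds and a speed-blind initial assignment, relocations of order $n^{-1/4}$ are necessary and sufficient, for all but an arbitrarily small fraction of the robots. The orbits are planned centrally, and the guarantee does not cover the approach to them.

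## I. INTRODUCTION

Coverage control asks a team of mobile sensors to spread over a region so that every point of interest has a sensor nearby. The standard solution moves the sensors to a centroidal Voronoi tessellation [1]. Fixed-wing UAVs suit long missions of this kind, but they cannot stop.

Liu et al. [2] therefore model each vehicle as a constant-speed unicycle and steer the center of its circular orbit to the centroid. Zhou, Kong, Sosnowski, Liu and Hirche [3] propose event- and self-triggered versions for nonidentical speeds, with the aim of saving communication and actuation. Input saturation and confinement are added in [4].

In [3], collision avoidance is deferred to future work on the grounds that the UAVs can use different heights. The same assumption appears elsewhere, for example in [5]. It does not scale to large fleets, and the difficulty is permanent. Once the orbit radii exceed the spacing of the centroids, a robot keeps crossing the paths of many robots that are not its Voronoi neighbors. Dodging them on every revolution would consume the resources that event-triggered control is meant to save.

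Shriwastav and Song synchronize the phases of identical loitering circles [6] and place different radii at different altitudes [7]. They list heterogeneous vehicles at one altitude as a future direction. Safe circumnavigation of a single target on different orbits is treated in [8]. For straight-line motion, Benjamini, Shamov and Weiss [9] choose distinct bounded velocities that keep particles starting from $\mathbb Z^2$ uniformly apart. We know of no published result that determines the separation achievable by many crossing orbits with prescribed, unequal speeds.

A rough count suggests that it should be poor. Two crossing orbits with random phases come within distance $d$ with probability of order $d$. At $d\approx n^{-1/2}$, each robot thus has about $\sqrt n$ conflicts and only one phase with which to resolve them. One can synchronize the phases and sort the robots by speed, which works if the radius then varies across the region with slope below one. That argument is unavailable for a wide range of speeds, or for two aircraft types with a gap between their speed ranges.

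This paper shows that separation of order $n^{-1/2}$ is nevertheless achievable for well-spread speeds, including such ranges and gaps (Theorem 1). For random speeds, it also identifies $n^{-1/4}$ as the distance over which the robots must exchange places (Theorems 2 and 3).

The construction uses the Hermitian form $|\zeta|^2-3|\beta|^2$, which has no nontrivial zero over the Gaussian integers. This property also produces circles of badly approximable complex numbers [10], [11], and a related principle underlies space-time codes with nonvanishing determinant [12]. Our use of the circular maximal theorem follows Bourgain's treatment of pinned distances [13]. The lower bound uses the counting method of Kleitman and Winston [14].

Section II sets up the model and the problem. Section III gives the design and the three theorems, Section IV an explicit example, and Section V the conclusion. The longer proofs are in the Appendix.

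## II. PRELIMINARIES AND PROBLEM STATEMENT

### A. Notation

We identify the plane with $\mathbb C$ and write $\langle z,w\rangle=\mathrm{Re}(\bar zw)$ and $\mathrm e(t)=e^{2\pi it}$. The torus $\mathbb T=\mathbb C/\mathbb Z[i]$ is identified with the square $[-\frac12,\frac12)^2$. The uniform probability measure on the circle $|w|=\rho$ is $\sigma_\rho$.

For a prime $m\equiv3\pmod 4$ with $m\ge7$, the ring $\mathbb F=\mathbb Z[i]/m\mathbb Z[i]$ is a field. For $r\not\equiv0\pmod m$, the set $\Gamma_r=\{\zeta\in\mathbb F:|\zeta|^2\equiv r\}$ has $m+1$ elements. These sets partition $\mathbb F\setminus\{0\}$.

Positive constants $c,C$ may change from line to line. They may depend on the fixed data $Q,a,b,I,K,\kappa,\eta$ and the radius density introduced below. They never depend on $n$, $d$ or the sites.

### B. Locational Optimization

Let $Q$ be a compact convex polygon with nonempty interior, and let $\Phi\ge0$ be a bounded density on $Q$ with positive integral. The coverage cost of $Z=(z_1,\dots,z_n)$ and its optimum are

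$$H(Z)=\int_Q\min_k|q-z_k|^2\,\Phi(q)\,dq,\qquad H_n^*=\min_{Z\in Q^n}H(Z).$$

Fix $\kappa>0$. Sites $p_1,\dots,p_n\in Q$ are *separated* if $|p_j-p_k|\ge\kappa n^{-1/2}$ for $j\ne k$.

### C. Unicycle Model with Constant Speed

Robot $k$ has a fixed speed $v_k$ and obeys $\dot r_k=v_ke^{i\theta_k}$, $\dot\theta_k=u_k$. As in [2], [3], fix $\omega_0>0$ and evaluate coverage at the virtual centers

$$z_k=r_k+i\rho_ke^{i\theta_k},\qquad \rho_k=v_k/\omega_0 .$$

The radii $\rho_k$ lie in a fixed interval $[a,b]$ with $a>0$. We choose the unit of length so that $\operatorname{diam}Q\le1$ and $b\le1/8$.

In a *steady state*, all inputs equal $\omega_0$, so

$$r_k(t)=z_k+w_ke^{i\omega_0t},\qquad |w_k|=\rho_k ,$$

with $z_k,w_k$ constant. We call $(z_k,w_k)$ an *orbit* and $w_k$ its *phasor*. The *clearance* of two orbits is

$$\min_t|r_j(t)-r_k(t)|=\big|\,|z_j-z_k|-|w_j-w_k|\,\big| . \tag{1}$$

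The clearance of a steady state is the minimum over all pairs. If the centers lie in $Q$, the clearance is at most $Cn^{-1/2}$, by disc packing at any one instant. The same bound applies to robots hovering in $Q$.

**Definition 1.** Fix $K\ge1$ and an interval $I\subset[a,b]$ of positive length. The radii are *well spread at scale $d$* if

- every closed interval of length $d$ contains at most $Knd$ of them;
- every closed interval of length $d$ inside $I$ contains at least $nd/K$ of them.

Outside $I$, arbitrary gaps are allowed. A *random fleet* has independent radii with a fixed bounded density on $[a,b]$ that is bounded away from zero on $I$. For suitable $K$, its radii are well spread with probability tending to one whenever $d\to0$ and $nd/\log n\to\infty$. This follows from Chernoff's inequality on a grid of intervals of length $d/2$.

### D. Problem Statement

We are given separated sites, a safety distance $d$, and a tolerance $0<\eta<\min\{1,\kappa/2\}$. A family of orbits is *admissible* if it meets three requirements:

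1. The speeds are unchanged and the inputs are constant: $|w_k|=\rho_k$ and $u_k\equiv\omega_0$.
2. All centers lie in $Q$, and $|z_k-p_{j(k)}|\le\eta n^{-1/2}$ for some permutation $k\mapsto j(k)$.
3. The clearance is at least $d$.

Two known estimates will be used. The first follows from Weil's bound for Kloosterman sums.

**Lemma 1 ([15]).** If $r\not\equiv0\pmod m$ and $\alpha\in\mathbb F\setminus\{0\}$, then

$$\Big|\sum_{\zeta\in\Gamma_r}\mathrm e(\langle\zeta,\alpha\rangle/m)\Big|\le2\sqrt m .$$

The second is the frequency-localized circular maximal estimate, summed over dyadic frequencies.

**Lemma 2 ([16], [17]).** There are $s,C>0$ with the following property. If $\Lambda\ge1$ and $g\in L^4(\mathbb C)$ is continuous with Fourier transform vanishing on $|\xi|<\Lambda$, then

$$\Big\|\sup_{a\le\rho\le b}|\sigma_\rho*g|\Big\|_4\le C\Lambda^{-s}\|g\|_4 .$$

## III. PROBLEM ANALYSIS AND ALGORITHM FRAMEWORK

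### A. Collision-Free Orbit Design

We first build a table of mutually safe orbits and then match the robots to it. Take a prime $m$ as in Section II-A, a multiplier $\mu\in\Gamma_3$ and an offset $\tau\in\mathbb T$. For $\alpha\in\mathbb Z[i]$, put

$$z(\alpha)=\frac{\sqrt3\,\alpha}{m},\qquad w(\alpha)=\tau+\frac{\mu\alpha}{m}\in\mathbb T . \tag{2}$$

The elements of $\mathcal A=\{\alpha:z(\alpha)\in Q\}$ are called *slots*. They are distinct modulo $m$ because $\operatorname{diam}Q\le1$. Since $\mu$ is invertible in $\mathbb F$, their phasors are at least $1/m$ apart on $\mathbb T$.

**Lemma 3.** The orbits of two distinct slots have clearance at least $1/((1+\sqrt2)m)$.

*Proof.* Let $\beta=\alpha-\alpha'\ne0$. Then $w(\alpha)-w(\alpha')=\zeta/m$ for a Gaussian integer $\zeta\equiv\mu\beta\pmod m$. Hence $m$ divides $|\zeta|^2-3|\beta|^2$. This integer is nonzero, because $3$ divides a nonzero sum of two squares to an even power. Therefore

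$$\big|\,|w(\alpha)-w(\alpha')|^2-|z(\alpha)-z(\alpha')|^2\big|\ge1/m .$$

The two distances add up to at most $\sqrt2+1$. Dividing by their sum and using (1) gives the claim. ∎

For small $d$, the prime number theorem in arithmetic progressions lets us choose $m\equiv3\pmod4$ with

$$\frac1{18d}\le m\le\frac1{9d}. \tag{3}$$

The slots then have clearance at least $3d$. Robot $k$ *fits* slot $\alpha$ if $\big||w(\alpha)|-\rho_k\big|\le d$. In that case it can fly

$$z_k=z(\alpha),\qquad w_k=\rho_k\,\frac{w(\alpha)}{|w(\alpha)|}. \tag{4}$$

This moves the phasor by at most $d$. By (1), robots in distinct slots have clearance at least $d$.

The sets $\mathcal A_j=\{\alpha\in\mathcal A:|z(\alpha)-p_j|\le\eta n^{-1/2}\}$ are disjoint. Let $\mathcal G$ be the bipartite graph that joins robot $k$ to site $j$ when the robot fits a slot in $\mathcal A_j$. Every perfect matching of $\mathcal G$ gives an admissible steady state.

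> **Algorithm 1: Selection of the orbits**
>
> **Data:** sites, radii, $d$ and $\eta$.
>
> 1. Choose $m$ by (3).
> 2. Draw $\mu\in\Gamma_3$ and $\tau\in\mathbb T$ uniformly and independently.
> 3. List the slots (2) and form $\mathcal G$.
> 4. Compute a perfect matching of $\mathcal G$, or report failure.
> 5. For each matched pair, choose a fitting slot and return (4).

The running time is polynomial in $n$ and $1/d$. When $d$ has order $n^{-1/2}$, each site offers only boundedly many slots, and so accepts only a fraction $O(n^{-1/2})$ of the fleet. The main result is that every robot can still be placed.

**Theorem 1.** There is $c_0>0$, depending only on $Q,a,b,I,K,\kappa,\eta$, with the following property. Suppose that $0<d\le c_0n^{-1/2}$, the sites are separated, and the radii are well spread at scale $d$. Then an admissible steady state exists, and Algorithm 1 finds one with probability at least $1/2$.

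*Proof.* This is proved in Appendices A and B. ∎

**Corollary 1.** For every $\varepsilon>0$ there is $c_0>0$, independent of $n$, with the following property. If $0<d\le c_0n^{-1/2}$ and the radii are well spread at scale $d$, then some steady state with centers in $Q$ has clearance at least $d$ and

$$H(Z)\le(1+\varepsilon)H_n^* .$$

*Proof.* Let $\phi_0=\int_Q\Phi$. Any $n$ discs of squared radius $\phi_0/(2\pi n\sup\Phi)$ carry at most half of this mass. Hence $H_n^*\ge\phi_0^2/(4\pi n\sup\Phi)$.

Choose $\kappa$ with $\pi\kappa^2<\operatorname{area}Q$. Take a maximal $\kappa n^{-1/2}$-separated subset of an optimal configuration. By the area condition, it extends to $n$ separated sites. Apply Theorem 1 with $\eta=\kappa/3$. Every point of the optimal configuration is then within $2\kappa n^{-1/2}$ of a center, so

$$\sqrt{H(Z)}\le\sqrt{H_n^*}+2\kappa\sqrt{\phi_0/n}.$$

A sufficiently small $\kappa$ gives the claim. ∎

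**Remark 1 (reaching the orbits).** Suppose robot $k$ holds an input $u$ near $\omega_0$ for half a turn, starting at heading $\theta$. Its virtual center moves by $2iv_k(1/u-1/\omega_0)e^{i\theta}$, and it can select $\theta$ by first waiting at input $\omega_0$. Holding $u$ for a full turn restores the center and rotates the phasor by $2\pi(1-\omega_0/u)$.

Each robot can therefore reach (4) exactly with finitely many input updates. These maneuvers are not protected by Theorem 1. They can be flown at temporary separate heights, or on one spare level if the robots are launched one at a time.

### B. Relocation Distance

Algorithm 1 may permute the robots. Suppose that robot $k$ has already been allotted the site $p_k$ without regard to its speed. We ask how far it has to move.

**Theorem 2.** Consider a random fleet and deterministic separated sites. For every $\varepsilon\in(0,1)$ there are $\gamma_0,C_0>0$ with the following property. Fix $0<\gamma\le\gamma_0$, put $d=\gamma n^{-1/2}$, and let $n$ be sufficiently large. With probability at least $1-\varepsilon$, there is an admissible steady state in which all but $\varepsilon n$ robots satisfy

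$$|z_k-p_k|\le C_0n^{-1/4}.$$

*Proof.* This is proved in Appendix C. ∎

The converse applies to all steady states, however they are designed.

**Theorem 3.** Consider a random fleet and deterministic separated sites. For every $\varepsilon\in(0,1)$ there is $c_0>0$ with the following property. Suppose that

$$d\le n^{-1/2}\le R,\qquad R^2\le c_0\,d\,(nd^2)^3 .$$

With probability at least $1-e^{-\varepsilon n/4}$, no set of at least $\varepsilon n$ robots has a steady state of clearance at least $d$ in which all its members satisfy $|z_k-p_k|\le R$.

For $d=\gamma n^{-1/2}$ with fixed $\gamma\le1$, and large $n$, we may take $R=(c_0\gamma^7)^{1/2}n^{-1/4}$. So the order in Theorem 2 is exact.

Taking $R=n^{-1/2}$ instead shows that a fleet which stays at its allotted sites has clearance $O(n^{-4/7})$ with high probability, whatever its phases. Since $\varepsilon$ is arbitrary, this remains true, within some level, for any fixed number of flight levels.

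*Proof of Theorem 3.* Let $\Omega$ be the set of pairs $(z,w)\in(\frac d{10}\mathbb Z[i])^2$ with $\operatorname{dist}(z,Q)\le2$ and $|w|\le1$. Call two distinct elements adjacent if their clearance is below $d/2$. Rounding to this grid changes (1) by at most $0.4d$. Every steady state in question therefore rounds to an independent set of $\Omega$.

*1) Large sets contain many conflicts.* We claim that, for all $\Lambda$ above a constant $\Lambda_*$, every $U\subset\Omega$ with $|U|\ge\Lambda d^{-2}$ has a vertex with at least $c\Lambda^{3/2}$ neighbors in $U$.

At any time, the positions $z+we^{i\omega_0t}$ lie in $Cd^{-2}$ squares of diameter below $d/2$. By Cauchy–Schwarz, at least $c_1\Lambda|U|$ ordered pairs in $U$, equal pairs included, are closer than $d/2$ at that time.

Given the time, the first orbit and the second phasor, only $O(1)$ second centers produce such a pair. Put $\ell=c_2\sqrt\Lambda\,d$. At most $C(1+c_2^2\Lambda)|U|$ of the close pairs have $|w-w'|\le\ell$. For small $c_2$ and large $\Lambda_*$, at least $c_1\Lambda|U|/2$ close pairs therefore have $|w-w'|>\ell$.

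Each of these pairs is adjacent, and is close for a fraction at most $Cd/\ell$ of a period. Averaging over time gives at least $c\Lambda^{3/2}|U|$ adjacent ordered pairs. This proves the claim.

*2) Few small sets contain all independent sets.* Fix $\Lambda_0\ge\Lambda_*$, an ordering of $\Omega$, and an independent set $\mathcal J$. Start from $U=\Omega$ and run stages $\Lambda=2^l\Lambda_0$, with $l$ decreasing to $0$ from a value for which $|\Omega|\le2\Lambda d^{-2}$.

In each stage, repeat the following while $|U|>\Lambda d^{-2}$. Delete the first vertex of maximum degree in $U$. If it belongs to $\mathcal J$, record it and delete its neighbors as well.

A stage starts with at most $2\Lambda d^{-2}$ vertices. By part 1, it records at most $t=Cd^{-2}\Lambda^{-1/2}$ of them. The recorded set determines the course of the stage, so the number of outcomes is at most

$$(2e\Lambda d^{-2}/t)^t\le\exp(Cd^{-2}\Lambda^{-1/3}).$$

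The final $U$, together with all recorded vertices, contains $\mathcal J$. Call this union a *container*. Summing geometric series over the stages, and enlarging $\Lambda_*$ if necessary, we obtain at most $\exp(Cd^{-2}\Lambda_0^{-1/3})$ containers, each of size at most $2\Lambda_0d^{-2}$. This family does not depend on the radii.

Set $\Lambda_0=A(nd^2)^{-3}$, with $A=A(\varepsilon)\ge\Lambda_*$ so large that there are at most $e^{\varepsilon n/4}$ containers.

*3) A container serves few robots.* Say that a container *serves* robot $k$ if it has an element with $|z-p_k|\le2R$ and $\big||w|-\rho_k\big|\le d$. For a fixed container, these events are independent.

Each element is within $2R$ of at most $CnR^2$ sites, and it meets the radius condition for each with probability at most $Cd$. The number $N$ of robots served thus satisfies

$$\mathbb EN\le C\Lambda_0d^{-2}\cdot nR^2d\le CAc_0n\le\varepsilon n/4$$

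for small $c_0$. Hence

$$\mathbb P(N\ge\varepsilon n)\le\exp\big(-\varepsilon n+(e-1)\mathbb EN\big)\le e^{-\varepsilon n/2}.$$

All members of a steady state as in the theorem are served by one container. A union bound completes the proof. ∎

**Remark 2 (the role of exact speeds).** Suppose that each radius could be adjusted once by a fixed amount $\ell<a$. Scale (2) by $\ell$, allow all translates of the phasors by $\ell\mathbb Z[i]$, and take $m$ of order $\ell\sqrt n$, large enough for the tolerance $\eta$. Each robot can then round its own site and phasor to this table.

The proof of Lemma 3 gives clearance at least $c\ell n^{-1/2}$ for large $n$, for any list of speeds and without communication. The relocation in Theorem 3 is thus caused by the requirement that the speeds be kept exactly.

## IV. AN EXPLICIT EXAMPLE

The table (2) can be checked by hand. Let the unit of length be 10 km and $Q=[0,1/\sqrt2]^2$. Take $m=103$ and $\mu=9+5i$, so that $|\mu|^2=106\equiv3\pmod{103}$.

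There are $43^2=1849$ slots. Their centers form a grid of mesh about 168 m, while their radii reach several kilometers, so the circles overlap heavily. By Lemma 3, vehicles flying these orbits never come within 40 m of one another.

Here the table dictates the speeds. Theorem 1 treats speeds and sites given in advance, with a constant that we have not evaluated.

## V. CONCLUSION

Constant-speed unicycles with well-spread speeds can maintain near-optimal coverage of their virtual centers at one altitude, with the same order of separation as hovering robots and no control updates in the steady state. For random speeds and a speed-blind initial assignment, most robots must relocate by order $n^{-1/4}$, and this order suffices.

Three questions remain open here. The first is whether Theorem 1 extends to fleets with only a few exact speeds, which Definition 1 excludes. The second is the best clearance without relocation, since we do not claim that the exponent $4/7$ is sharp. The third is whether the approach can also be flown at one altitude.

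## APPENDIX

Throughout, we consider a sequence of instances with $nd^2\to0$, and $o(1)$ refers to this sequence. The pair $(\mu,\tau)$ is drawn as in Algorithm 1.

### A. Weights on the Graph

For a probability vector $S$ on $\mathbb F$ and a function $f$ on $\mathbb T$, write

$$\hat S(\zeta)=\sum_\alpha S(\alpha)\,\mathrm e(\langle\zeta,\alpha\rangle/m),\qquad \|S\|^2=\sum_\alpha S(\alpha)^2,\qquad S[f]=\sum_\alpha S(\alpha)f(w(\alpha)).$$

Expanding the square and applying Lemma 1 gives, for $r\not\equiv0$,

$$\frac1{m+1}\sum_{\zeta\in\Gamma_r}|\hat S(\zeta)|^2\le\|S\|^2+\frac2{\sqrt m}. \tag{5}$$

If $\xi\in\mathbb Z[i]\setminus m\mathbb Z[i]$, then $\bar\mu\xi$ is uniform on $\Gamma_r$ with $r=3|\xi|^2$. So (5) bounds $\mathbb E|\hat S(\bar\mu\xi)|^2$.

Shrinking $Q$ toward $p_j$ shows that $Q$ contains a disc of radius $cn^{-1/2}$ lying within distance $\eta n^{-1/2}$ of $p_j$. We can therefore choose $L=\lfloor cm/\sqrt n\rfloor$ and slots $\alpha_j$ such that

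$$\alpha_j+\square+\square\subset\mathcal A_j,\qquad \square=\{0,\dots,L-1\}^2 .$$

Put $M=L^2$. By (3), $M\to\infty$ and $nMd^2\ge c$.

Let $\beta,\beta'$ be independent and uniform on $\square$. Let $S_0$ be the law of $\beta$, and $S_j$ the law of $\alpha_j+\beta+\beta'$. The vectors $S_1,\dots,S_n$ have disjoint supports and entries at most $1/M$.

Let $\chi$ be the uniform probability density on the disc $|w|<d/2$, and put $f_\rho=\sigma_\rho*\chi*\chi$. For $\rho\in[a,b]$ and small $d$:

- $f_\rho$ has integral one and vanishes unless $\big||w|-\rho\big|<d$;
- $f_\rho$ and $\sigma_\rho*\chi$ are at most $C/d$;
- $f_\rho(w)\ge c/d$ when $\big||w|-\rho\big|\le d/2$.

We regard these as functions on $\mathbb T$. The standard Fourier decay for a circle and a disc gives, for $\xi\ne0$,

$$|\hat f_\rho(\xi)|\le C\varphi(\xi),\qquad\varphi(\xi)=|\xi|^{-1/2}(1+|\xi|/m)^{-3}. \tag{6}$$

Define $x_{kj}=S_j[f_{\rho_k}]$. If $x_{kj}>0$, then robot $k$ and site $j$ are adjacent in $\mathcal G$. For a set $U$ of robots and a set $V$ of sites, put

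$$x(U,V)=\frac1n\sum_{k\in U}\sum_{j\in V}x_{kj}.$$

### B. Proof of Theorem 1

**Lemma 4.** With probability $1-o(1)$, the pair $(\mu,\tau)$ has the following properties for every list of radii that is well spread at scale $d$. The graph $\mathcal G$ has a perfect matching. Moreover, for $0<\delta\le1$, any matching that misses at most $\delta n$ robots can be made perfect by assigning new partners to at most $C\sqrt\delta\,n$ robots.

Theorem 1 follows from the lemma. Indeed, if no $c_0$ worked, there would be a sequence of counterexamples with $nd^2\to0$.

*Proof.*

*1) Choice of the multiplier.* By (5), $\hat S_0(\bar\mu\xi)\to0$ in probability for each fixed $\xi\ne0$. Let $\Lambda'\to\infty$ sufficiently slowly, and call $\mu$ *good* if $|\hat S_0(\bar\mu\xi)|\le1/\Lambda'$ for all $0<|\xi|\le\Lambda'$. Then $\mu$ is good with probability $1-o(1)$.

Fix any sequence of good multipliers, and let $\nu$ be the law of $\mu\beta/m$ on $\mathbb T$. Its nonzero Fourier coefficients tend to zero, so $\nu$ converges weakly to Lebesgue measure. So does the law $\nu'$ of $\mu(\beta-\beta')/m$. Since the sequence is arbitrary, the limits below are uniform over good multipliers. Write

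$$Tg(w)=\int g(w+y)\,d\nu(y).$$

*2) Mixing.* Let $g\in L^2$ be real, radial and supported in $|w|<1/4$. For $y\in[-\frac12,\frac12)^2$, its autocorrelations on the torus and on the plane agree. Its planar Fourier transform is radial, so both equal

$$A_g(y)=\int_{\mathbb C}|\hat g(\xi)|^2J_0(2\pi|\xi||y|)\,d\xi ,$$

where $J_0$ is the Bessel function. Consequently,

$$\Big\|Tg-\int g\Big\|_2^2=\int_{\mathbb T}A_g\,d\nu'-\int_{\mathbb T}A_g\,dy\le\lambda^2\|g\|_2^2, \tag{7}$$

where

$$\lambda^2=\sup_{t\ge0}\Big|\int_{\mathbb T}J_0(t|y|)\,(d\nu'-dy)\Big| .$$

The functions $y\mapsto J_0(t|y|)$ are bounded by one. They are equicontinuous outside any neighborhood of $0$, because $J_0$ is Lipschitz and vanishes at infinity. Weak convergence of $\nu'$ and the Arzelà–Ascoli theorem therefore give $\lambda=o(1)$.

For a set $U$ of robots, take $g=\frac1n\sum_{k\in U}\sigma_{\rho_k}*\chi$. Definition 1 gives $0\le g\le C$. Also $\int g=|U|/n$, so $\|g\|_2^2\le C|U|/n$. With $h=Tg-|U|/n$,

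$$x(U,\{j\})-\frac{|U|}n=\frac1M\sum_{\beta\in\square}(h*\chi)\big(w(\alpha_j+\beta)\big).$$

As $j$ and $\beta$ vary, the discs of radius $d/2$ about these phasors are disjoint. Jensen's inequality and (7) give

$$\sum_j\Big(x(U,\{j\})-\frac{|U|}n\Big)^2\le\frac{C}{Md^2}\|h\|_2^2\le C\lambda^2|U| .$$

By Cauchy–Schwarz, for all $U$ and $V$,

$$\Big|x(U,V)-\frac{|U||V|}n\Big|\le C\lambda\sqrt{|U||V|}. \tag{8}$$

*3) Every site has enough weight.* By the lower bound in Definition 1, $\frac1n\sum_kf_{\rho_k}(w)\ge c$ when $|w|$ lies in the middle third of $I$. This sum thus dominates a fixed continuous function $g_0\ge0$ of positive integral.

Weak convergence of $\nu$ gives $Tg_0\to\int g_0$ uniformly. Each $S_j[g_0]$ is an average of values of $Tg_0$. Hence, eventually,

$$\frac1n\sum_kx_{kj}\ge c\qquad\text{for every }j. \tag{9}$$

*4) Every robot has enough weight.* Define the periodic function

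$$G(y)=\frac1n\sum_j\sum_\alpha S_j(\alpha)\,(\chi*\chi)(y+\mu\alpha/m).$$

It does not depend on $\tau$ or on the radii, and

$$\frac1n\sum_jx_{kj}=(\sigma_{\rho_k}*G)(\tau).$$

The bumps in $G$ have disjoint supports, so $0\le G\le C/(nMd^2)\le C$. Its mean is one, and $|\hat G(\xi)|\le|\hat S_0(\bar\mu\xi)|^2\to0$ for each fixed $\xi\ne0$. Thus $G-1\to0$ weakly in $L^2(\mathbb T)$.

Multiply $G-1$ by a fixed continuous, compactly supported function equal to one on $[-1,1]^2$, and call the product $G'$. This does not affect averages over circles of radius at most $b$ centered in $[-\frac12,\frac12)^2$.

Take a Schwartz function $\psi$ with $\hat\psi=1$ on the unit disc, and put $\psi_\Lambda(y)=\Lambda^2\psi(\Lambda y)$. For fixed $\Lambda$, weak convergence and equicontinuity give $G'*\psi_\Lambda\to0$ locally uniformly. The remainder $G'-G'*\psi_\Lambda$ has bounded $L^4$ norm and no frequencies below $\Lambda$. Lemma 2 now yields

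$$\limsup\Big\|\sup_{a\le\rho\le b}|\sigma_\rho*G-1|\Big\|_{L^4(\mathbb T)}\le C\Lambda^{-s}.$$

Since $\Lambda$ is arbitrary, the limit is zero. With probability $1-o(1)$ over $\tau$, for every list of radii,

$$\frac1n\sum_jx_{kj}\ge\frac12\qquad\text{for every }k. \tag{10}$$

*5) Expansion.* Let $N(U)$ denote the set of neighbors of $U$ in $\mathcal G$. We claim that every nonempty set $U$ on either side satisfies

$$|N(U)|\ge\min\{2|U|,\,2n/3\}. \tag{11}$$

Suppose that $|N(U)|<2|U|$. All the weight at $U$ goes to $N(U)$, so (8)–(10) give

$$c|U|\le2|U|^2/n+o(1)|U| .$$

Hence $|U|\ge cn$. No weight joins $U$ to the complement $V$ of $N(U)$ on the other side. By (8), $|V|\le C\lambda^2n^2/|U|=o(n)$. This proves (11).

*6) Completing a matching.* Suppose that a matching misses $l\ge1$ robots, and hence $l$ sites. Direct its edges from sites to robots, and all other edges from robots to sites. Search forward from the unmatched robots and backward from the unmatched sites.

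Unless an augmenting path has already appeared, (11) shows that each search doubles every two steps until it contains at least $2n/3$ sites. The two searches then meet. So there is an augmenting path of length at most $C\log(2n/l)$.

Repeated augmentation gives a perfect matching. The number of robots receiving new partners is at most

$$C\sum_{1\le l\le\delta n}\log(2n/l)\le C\delta n\log(2e/\delta)\le C\sqrt\delta\,n .\qquad∎$$

### C. Proof of Theorem 2

**Lemma 5.** Every probability vector $S$ on $\mathbb F$ satisfies

$$\sum_{\xi\in\mathbb Z[i]\setminus\{0\}}\varphi(\xi)^2\,\mathbb E|\hat S(\bar\mu\xi)|^2\le Cm\|S\|^2 .$$

*Proof.* Fix $r\not\equiv0$. Let $N_r(X)$ count the Gaussian integers with $|\xi|\le X$ and $|\xi|^2\equiv r\pmod m$. We first show that

$$N_r(X)\le C(X^2/m+\sqrt m)\qquad(X\ge1). \tag{12}$$

For $X\ge m/2$, this follows by periodicity. For $X<m/2$, the integers counted are distinct modulo $m$. Let $S'$ be uniform on $\{0,\dots,\lfloor m/(10X)\rfloor\}^2$. Then $\|S'\|^2\le100X^2/m^2$, and $|\hat S'(\xi)|\ge1/2$ for $|\xi|\le X$. Applying (5) to $S'$ gives (12).

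Next we show that $\sum_{|\xi|^2\equiv r}\varphi(\xi)^2\le C$. The terms with $|\xi|^2<m$ lie on one Euclidean circle, of some radius $X\ge1$. It contains at most $6X$ lattice points, each contributing at most $1/X$. By (12), the remaining terms contribute at most

$$C\sum_{X=2^l\sqrt m,\ l\ge0}\Big(\frac Xm+\frac{\sqrt m}X\Big)\Big(1+\frac Xm\Big)^{-6}\le C .$$

Now group the terms of the lemma by $r$. By Parseval's identity on $\mathbb F$, those with $\xi\notin m\mathbb Z[i]$ sum to at most

$$\frac C{m+1}\sum_{\zeta\in\mathbb F}|\hat S(\zeta)|^2\le Cm\|S\|^2 .$$

Those with $\xi\in m\mathbb Z[i]$ sum to at most $C/m$. This is at most $Cm\|S\|^2$, because $\|S\|^2\ge m^{-2}$. ∎

Consider now a random fleet, independent of $(\mu,\tau)$, along a sequence with $nd^2\to0$ and $nd/\log n\to\infty$.

*1) Weights inside blocks.* Fix a large constant $D$. Partition the indices into blocks $B$, according to the square containing $p_k$ in a grid of mesh $D\sqrt d$. Eventually there are at most $C/(D^2d)$ nonempty blocks. For $k,j\in B$, set

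$$X_k=\frac1{|B|}\sum_{j'\in B}x_{kj'}=S_B[f_{\rho_k}],\qquad Y_j=\frac1{|B|}\sum_{k'\in B}x_{k'j}=S_j[f_B],$$

where $S_B$ and $f_B$ are the averages of $S_{j'}$ and $f_{\rho_{k'}}$ over $B$.

If $f$ is real, with integral one and an absolutely convergent Fourier series, then orthogonality in $\tau$ gives

$$\mathbb E_\tau(S[f]-1)^2=\sum_{\xi\ne0}|\hat f(\xi)|^2\,|\hat S(\bar\mu\xi)|^2 . \tag{13}$$

Since $\|S_B\|^2\le1/(M|B|)$, it follows from (6), (13) and Lemma 5 that

$$\mathbb E(X_k-1)^2\le\frac{Cm}{M|B|}.$$

Let $f_*=\mathbb Ef_{\rho_1}$. The radius density is bounded, so $f_*\le C$. Also $|\hat f_*|\le C\varphi$. Independence of the radii gives

$$\mathbb E|\hat f_B(\xi)|^2\le|\hat f_*(\xi)|^2+C\varphi(\xi)^2/|B| .$$

Insert this in (13). For the first term, use (5) and Parseval's identity when $\xi\notin m\mathbb Z[i]$, and the bound $|\hat f_*|\le C\varphi$ otherwise. For the second term, use Lemma 5. We obtain

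$$\mathbb E(Y_j-1)^2\le C\Big(\frac1M+\frac1{\sqrt m}\Big)+\frac{Cm}{M|B|}.$$

The average of $m/(M|B|)$ over all $n$ indices is at most $Cm/(nMD^2d)\le C/D^2$. By Cauchy–Schwarz, the quantity

$$\Delta=\sum_k|X_k-1|+\sum_j|Y_j-1|$$

satisfies $\mathbb E\Delta\le(C/D+o(1))\,n$.

*2) A large matching inside the blocks.* Suppose that a set $U$ of robots and a set $V$ of sites together cover all edges of $\mathcal G$ inside blocks. Then

$$\sum_{k\notin U}X_k\le\sum_{j\in V}Y_j ,$$

so $|U|+|V|\ge n-\Delta$. By König's theorem, some matching inside the blocks misses at most $\Delta$ robots.

*3) Completion.* Choose $\delta$ so that the bound $C\sqrt\delta$ in Lemma 4 is at most $\varepsilon$. By Markov's inequality, we can then choose $D$ so that $\mathbb P(\Delta>\delta n)\le\varepsilon/2+o(1)$. The radii are well spread with probability $1-o(1)$.

With probability at least $1-\varepsilon/2-o(1)$, Lemma 4 therefore gives a perfect matching in which all but $\varepsilon n$ robots remain in their own blocks. These robots satisfy

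$$|z_k-p_k|\le\sqrt2\,D\sqrt d+\eta n^{-1/2}\le C_0n^{-1/4},\qquad C_0=\sqrt2\,D+1 .$$

Finally, suppose that no $\gamma_0$ worked with this $C_0$. There would then be counterexamples with $\gamma\to0$ and $n$ so large that $\gamma\ge n^{-1/4}$. They would satisfy $nd^2\to0$ and $nd/\log n\to\infty$, contradicting what we have just proved. ∎
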